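# The Basis Mismatch Error Floor in Compressed Sensing: A Short Proof by Gaussian Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the dictionary of a compressed sensing system is uncertain, the Bayesian Mean Square Error (BMSE) does not vanish with the noise. For $L$ Gaussian amplitudes of total power $\sigma_\theta^2$, $N$ measurements and a Gaussian mismatch of variance $\sigma_e^2$, Bernhardt, Boyer, Marcos and Larzabal obtained the approximate lower bound $\frac{NL}{N-L}\sigma_\theta^2\sigma_e^2$. We give a short proof of this bound under their likelihood. It holds for every estimator and almost every normalized i.i.d. sub-Gaussian dictionary, as $N/L\to c>1$ and $L\sigma_e^2\to0$. Revealing all amplitudes but one, together with one column of the mismatch, leaves a scalar Gaussian problem. Neither Fisher information nor a limiting spectral law is needed. In a second part, the bias and the BMSE of their Bias-Correction Estimator (BiCE) are derived from a single Taylor expansion, for a known support, smooth nondegenerate atoms and bounded grid errors. This derivation corrects two constants in the published formulas.

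## I. INTRODUCTION

Compressed Sensing (CS) recovers a sparse amplitude vector from few linear measurements. The receiver needs the dictionary that produced the measurements, but it often holds only a perturbed copy. This Basis Mismatch (BM) acts as a noise whose power grows with that of the signal [1], [2]. The estimation error therefore reaches a floor, even when the support is known.

Bernhardt *et al.* [3] studied two forms of BM. For an unstructured Gaussian perturbation, their main bound [3, Result 3.2] gives the floor in closed form. For a structured perturbation caused by grid errors, they introduced the BiCE and approximated its bias and BMSE [3, Result 4.1].

The closest earlier bounds for the Gaussian model treat the amplitudes as deterministic. Wiesel, Eldar and Yeredor [4] computed the Cramér-Rao bound. Tang, Chen and Gu [5] treated sparse vectors and showed that the signal dependence of the noise brings little information in large dimensions. Without mismatch, the oracle error has been evaluated for Gaussian sensing matrices in [6], and the Bayesian Cramér-Rao Bound (BCRB) by random matrix theory in [7].

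The derivation in [3] is the only one of the Bayesian floor that we know. It combines the Van Trees inequality, the Slepian-Bangs formula, two inverse moments of a Gaussian vector, a low-noise limit, a matrix Taylor approximation, and a quoted limit for the trace of an inverse Gram matrix.

Our proof consists of two short lemmas. The first bounds the BMSE by a regularized trace, using the posterior variance of a scalar Gaussian and the Cauchy-Schwarz inequality. The second evaluates this trace directly, so the regularization never has to be removed. Its only input beyond elementary linear algebra and probability is the Hanson-Wright inequality [8].

The devices themselves are classical. Giving side information to an estimator is the usual genie argument. Diagonalizing the Gram matrix before bounding each coordinate appears, for instance, in [9], and Gaussian posteriors give sharp regression lower bounds in [10]. The second lemma is the standard leave-one-out resolvent argument [11, Ch. 3], in a regime where no fixed-point equation has to be solved. Our contribution is the choice of side information, which makes the noise variance known without losing the factor $N/(N-L)$.

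Section II sets out the two models. Section III proves the floor. Section IV, which is independent of it, treats the BiCE, and Section V concludes.

All quantities are real. Vectors and matrices are in boldface. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf P^\perp_{\mathbf X}$ for the orthogonal projector onto the orthogonal complement of the range of $\mathbf X$. For $\delta>0$ and $N>L$, we set

$$
T_{\mathbf X}(\delta)=\mathrm{Tr}\big[(\mathbf X^T\mathbf X+\delta\mathbf I)^{-1}\big],\qquad \mathcal H_{N,L}=\frac{NL}{N-L}.
$$

## II. CS MODELS WITH BM

### A. Restriction to the support

Fix a support of size $L$. Throughout, $\boldsymbol\theta\in\mathbb R^L$ collects the nonzero amplitudes. The $N\times L$ matrices $\mathbf H$ and $\tilde{\mathbf H}$ are the corresponding parts of the uncorrupted and corrupted dictionaries. An estimator based on the measurement $\mathbf y$ has

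$$
\mathrm{BMSE}=\mathbb E\,\|\hat{\boldsymbol\theta}(\mathbf y,\tilde{\mathbf H})-\boldsymbol\theta\|^2 .
$$

A lower bound for this problem applies to every sparse estimator. Indeed, discarding the coordinates off the support can only decrease the error. The other columns of the corrupted dictionary are independent of $(\mathbf y,\tilde{\mathbf H},\boldsymbol\theta)$ and can be fixed by conditioning.

### B. The two types of mismatch

*1) Unstructured BM:* The matrix $\mathbf H$ is fixed and $\tilde{\mathbf H}=\mathbf H+\mathbf E$. The entries of $\mathbf E$ are i.i.d. $\mathcal N(0,\sigma_e^2)$, with $\sigma_e>0$, and are independent of $\boldsymbol\theta$. The likelihood is that of [3, eq. (10)]:

$$
\mathbf y\mid\tilde{\mathbf H},\boldsymbol\theta\ \sim\ \mathcal N\big(\tilde{\mathbf H}\boldsymbol\theta,\ (\sigma_e^2\|\boldsymbol\theta\|^2+\sigma^2)\mathbf I\big). \tag{1}
$$

The BMSE depends only on the joint law of $(\mathbf y,\tilde{\mathbf H},\boldsymbol\theta)$, so we may write

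$$
\mathbf y=(\tilde{\mathbf H}+\mathbf W)\boldsymbol\theta+\mathbf n. \tag{2}
$$

Here $\mathbf W$ has i.i.d. $\mathcal N(0,\sigma_e^2)$ entries, $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, and $\tilde{\mathbf H},\mathbf W,\boldsymbol\theta,\mathbf n$ are independent.

The bound of [3] is computed from (1), which we take as the definition of the model. It does not follow from $\mathbf y=\mathbf H\boldsymbol\theta+\mathbf n$ with $\mathbf H$ fixed, since $\mathbf E$ is then determined by $\tilde{\mathbf H}$. Section III-C shows that this last equation gives the same floor when $\mathbf H$ is random and Gaussian.

*2) Structured BM:* The atoms lie on a known curve $\mathbf h:\mathbb R\to\mathbb R^N$, and $\mathbf y=\mathbf H\boldsymbol\theta+\mathbf n$. The $\ell$-th columns of $\mathbf H,\dot{\mathbf H},\ddot{\mathbf H}$ are $\mathbf h(\tau_\ell),\mathbf h'(\tau_\ell),\mathbf h''(\tau_\ell)$. The receiver knows only the shifted nodes $\tilde\tau_\ell=\tau_\ell+e_\ell$. From them it forms $\tilde{\mathbf H}$ and $\dot{\tilde{\mathbf H}}$, with columns $\mathbf h(\tilde\tau_\ell)$ and $\mathbf h'(\tilde\tau_\ell)$.

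## III. THE ERROR FLOOR FOR UNSTRUCTURED BM

We use the following assumptions.

- $\mathcal A_1$. The amplitudes satisfy $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\frac{\sigma_\theta^2}{L}\mathbf I)$, with $\sigma_\theta>0$ and $L\ge2$.
- $\mathcal A_2$. The dictionary is one realization of a random matrix. The entries of $\sqrt N\,\mathbf H$ are i.i.d., with a fixed sub-Gaussian law of mean zero and variance one.
- $\mathcal A_3$. As $N\to\infty$, we have $N/L\to c\in(1,\infty)$ and $L\sigma_e^2\to0$.

These are the hypotheses of [3, Sections II-A and III-B], with the asymptotic regime made explicit. No condition on $\sigma^2$ is needed.

### A. Reduction to a scalar Gaussian problem

*Lemma 3.1:* Let $\mathbf y=(\mathbf A+\mathbf W)\boldsymbol\theta+\mathbf n$, where $\mathbf A,\mathbf W,\boldsymbol\theta,\mathbf n$ are independent, the $N\times L$ matrix $\mathbf W$ has i.i.d. $\mathcal N(0,\sigma_e^2)$ entries, and $\mathbf G=\mathbb E[\mathbf A^T\mathbf A]$ is finite. Under $\mathcal A_1$, every estimator satisfies

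$$
\mathbb E\|\hat{\boldsymbol\theta}(\mathbf y,\mathbf A)-\boldsymbol\theta\|^2\ \ge\ \Big(1-\frac1L\Big)\sigma_\theta^2\sigma_e^2\,\mathrm{Tr}\Big[\big(\mathbf G+(N+L+1)\sigma_e^2\mathbf I\big)^{-1}\Big]. \tag{3}
$$

**Proof** For a fixed orthogonal $\mathbf V$, replacing $(\mathbf A,\mathbf W,\boldsymbol\theta,\hat{\boldsymbol\theta})$ by $(\mathbf{AV},\mathbf{WV},\mathbf V^T\boldsymbol\theta,\mathbf V^T\hat{\boldsymbol\theta})$ preserves the hypotheses and the error. So we may assume $\mathbf G=\mathrm{diag}(g_1,\dots,g_L)$. By rescaling $\boldsymbol\theta$, $\mathbf y$ and $\mathbf n$, we may also assume $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\mathbf I)$, and multiply the final bound by $\sigma_\theta^2/L$.

Fix $i$, and let $\mathbf a_j,\mathbf w_j$ denote the columns of $\mathbf A,\mathbf W$. Reveal to the estimator

$$
Z=\big(\mathbf A,\ \mathbf n,\ \mathbf w_i,\ (\theta_j)_{j\ne i}\big).
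$$

It then knows $\mathbf v=\mathbf a_i+\mathbf w_i$ and $X=\sum_{j\ne i}\theta_j^2$. Observing $\mathbf y$ amounts to observing

$$
\mathbf y-\mathbf n-\sum_{j\ne i}\mathbf a_j\theta_j=\mathbf v\,\theta_i+\sum_{j\ne i}\mathbf w_j\theta_j .
$$

Given $Z$, the last sum is $\mathcal N(\mathbf 0,\sigma_e^2X\mathbf I)$ and is independent of $\theta_i\sim\mathcal N(0,1)$. The posterior variance of $\theta_i$ is therefore $\big(1+\|\mathbf v\|^2/(\sigma_e^2X)\big)^{-1}$. Since the posterior mean minimizes the mean square error,

$$
\mathbb E(\hat\theta_i-\theta_i)^2\ \ge\ \mathbb E\,\frac{\sigma_e^2X}{\sigma_e^2X+\|\mathbf v\|^2}\ \ge\ \frac{\sigma_e^2(\mathbb EX)^2}{\mathbb E\big[X(\sigma_e^2X+\|\mathbf v\|^2)\big]}\ =\ \frac{(L-1)\sigma_e^2}{g_i+(N+L+1)\sigma_e^2}.
$$

The second step is the Cauchy-Schwarz inequality. The last step uses the independence of $X$ and $\mathbf v$, with

$$
\mathbb EX=L-1,\qquad \mathbb EX^2=(L-1)(L+1),\qquad \mathbb E\|\mathbf v\|^2=g_i+N\sigma_e^2 .
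$$

Summing over $i$ gives (3). $\square$

### B. Closed form of the floor

We use the Hanson-Wright inequality [8, Theorem 1.1] in the following special case. Let $\mathbf x\in\mathbb R^N$ have i.i.d. centered sub-Gaussian entries of variance one. There is $\gamma>0$, depending only on their law, such that

$$
\mathbb P\big(|\mathbf x^T\mathbf Q\mathbf x-\mathrm{Tr}\,\mathbf Q|>\varepsilon N\big)\le2e^{-\gamma\varepsilon^2N} \tag{4}
$$

for every fixed $\mathbf Q$ with $\|\mathbf Q\|\le1$ and every $0<\varepsilon\le1$.

*Lemma 3.2:* Assume $\mathcal A_2$ and $N/L\to c\in(1,\infty)$. For any deterministic positive sequence $\delta=\delta_N\to0$, we have $T_{\mathbf H}(\delta)/\mathcal H_{N,L}\to1$ almost surely.

**Proof** Let $\mathbf R=(\mathbf H^T\mathbf H+\delta\mathbf I)^{-1}$, and let $\mathbf H_i$ be $\mathbf H$ without its $i$-th column $\mathbf h_i$. The Schur complement formula gives

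$$
1/R_{ii}=\delta+\mathbf h_i^T\mathbf Q_i\mathbf h_i,\qquad \mathbf Q_i=\mathbf I-\mathbf H_i(\mathbf H_i^T\mathbf H_i+\delta\mathbf I)^{-1}\mathbf H_i^T .
$$

The matrix $\mathbf Q_i$ is independent of $\mathbf h_i$. Its eigenvalues lie in $[0,1]$, and its trace is $N-L+1+\delta T_{\mathbf H_i}(\delta)$. Apply (4) to $\sqrt N\,\mathbf h_i$, conditionally on $\mathbf H_i$. A union bound over $i$ and the Borel-Cantelli lemma show that, almost surely and uniformly in $i$,

$$
\frac1{R_{ii}}=\frac{N-L}{N}+\frac{\delta}{N}T_{\mathbf H_i}(\delta)+o(1). \tag{5}
$$

The first term has a positive limit and the second is nonnegative. Hence $\max_iR_{ii}=O(1)$ and $T_{\mathbf H}(\delta)=O(L)$. Eigenvalue interlacing gives $T_{\mathbf H_i}(\delta)\le T_{\mathbf H}(\delta)$, so the second term of (5) is $O(\delta)$. Thus $R_{ii}=(1+o(1))N/(N-L)$ uniformly in $i$, and we sum over $i$. $\square$

The saturated BCRB is expressed in [3, eq. (21)] as

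$$
\mathrm{BCRB}^{\rm sat}_{\rm BM}=\Big(1-\frac2L\Big)\sigma_\theta^2\sigma_e^2\;T_{\mathbf H}\big((2N/L+L-1)\sigma_e^2\big). \tag{6}
$$

We use (6) only as a definition, in order to state the result in the terms of [3].

*Result 3.3:* In model (1) and under $\mathcal A_1$, for every $\mathbf H$, every $\sigma\ge0$ and every estimator,

$$
\mathrm{BMSE}\ \ge\ \Big(1-\frac1L\Big)\sigma_\theta^2\sigma_e^2\;T_{\mathbf H}\big((2N+L+1)\sigma_e^2\big). \tag{7}
$$

If $\mathcal A_2$ and $\mathcal A_3$ also hold, then for almost every sequence of dictionaries,

$$
\mathrm{BMSE}\ \ge\ (1-o(1))\,\mathrm{BCRB}^{\rm sat}_{\rm BM},\qquad \mathrm{BCRB}^{\rm sat}_{\rm BM}=(1+o(1))\,\frac{NL}{N-L}\,\sigma_\theta^2\sigma_e^2 . \tag{8}
$$

The $o(1)$ terms depend neither on the estimator nor on $\sigma$.

**Proof** Apply Lemma 3.1 to (2), with $\mathbf A=\tilde{\mathbf H}$ and $\mathbf G=\mathbf H^T\mathbf H+N\sigma_e^2\mathbf I$. This gives (7). Under $\mathcal A_3$, the arguments of $T_{\mathbf H}$ in (6) and (7) tend to zero. By Lemma 3.2, both right-hand sides equal $(1+o(1))\mathcal H_{N,L}\sigma_\theta^2\sigma_e^2$. $\square$

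This completes the proof of [3, Result 3.2].

*Remark 3.4:*

- If $\mathbf H^T\mathbf H$ has smallest eigenvalue $\lambda>0$, then $T_{\mathbf H}(\delta)\ge(1+\delta/\lambda)^{-1}\mathrm{Tr}[(\mathbf H^T\mathbf H)^{-1}]$. So (7) also yields the fixed-dictionary form [3, eq. (22)], with an explicit error factor.
- In [3], $\mathbb E[\mathbf E^T\mathbf E]$ is written $\sigma_e^2\mathbf I$ instead of $N\sigma_e^2\mathbf I$. Correcting this adds $(N-1)\sigma_e^2$ to the argument in (6), which changes neither (8) nor its proof.

### C. Measurements generated by an unknown Gaussian dictionary

The same two lemmas apply when the data are generated by $\mathbf H$ itself and $\mathbf H$ is Gaussian. In this setting they also show that the floor is attained.

*Result 3.5:* Let $\mathbf y=\mathbf H\boldsymbol\theta+\mathbf n$ and $\tilde{\mathbf H}=\mathbf H+\mathbf E$, with $\mathbf E$ and $\mathbf n$ as in Section II-B1. Suppose that $\mathbf H$ has i.i.d. $\mathcal N(0,1/N)$ entries and that $\mathbf H,\mathbf E,\boldsymbol\theta,\mathbf n$ are independent. Under $\mathcal A_1$ and $\mathcal A_3$, almost surely,

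$$
\min_{\hat{\boldsymbol\theta}}\ \mathbb E\big[\|\hat{\boldsymbol\theta}(\mathbf y,\tilde{\mathbf H})-\boldsymbol\theta\|^2\,\big|\,\tilde{\mathbf H}\big]\ \ge\ (1+o(1))\,\mathcal H_{N,L}\sigma_\theta^2\sigma_e^2 ,
$$

with asymptotic equality when $\sigma=0$.

**Proof** We regress $\mathbf H$ on $\tilde{\mathbf H}$, as is usual for measurement error models [12]. Put $\kappa=\sqrt{1+N\sigma_e^2}$, $\mathbf A=\tilde{\mathbf H}/\kappa$ and $\mathbf W=\kappa\mathbf H-\mathbf A$. These two matrices are jointly Gaussian and uncorrelated, hence independent. Their entries are i.i.d., with variances $1/N$ and $\sigma_e^2$ respectively. Moreover,

$$
\kappa\mathbf y=(\mathbf A+\mathbf W)\boldsymbol\theta+\kappa\mathbf n .
$$

Lemma 3.1, applied conditionally on $\mathbf A$, and Lemma 3.2 give the lower bound.

For $\sigma=0$, let $\mathbf R=(\mathbf A^T\mathbf A+L\sigma_e^2\mathbf I)^{-1}$. The estimator $\kappa\mathbf R\mathbf A^T\mathbf y$ has error $\mathbf R(\mathbf A^T\mathbf W\boldsymbol\theta-L\sigma_e^2\boldsymbol\theta)$. Given $\mathbf A$, the two terms are centered and uncorrelated, so the error covariance is

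$$
\sigma_\theta^2\sigma_e^2\,\mathbf R(\mathbf A^T\mathbf A+L\sigma_e^2\mathbf I)\mathbf R=\sigma_\theta^2\sigma_e^2\,\mathbf R .
$$

Its trace is $(1+o(1))\mathcal H_{N,L}\sigma_\theta^2\sigma_e^2$ by Lemma 3.2. $\square$

## IV. THE BiCE FOR STRUCTURED BM

### A. The estimator and the assumptions

We now consider the structured model, with $N$ and $L$ fixed. The BiCE [3] applies an oblique projection [13] that cancels the range of $\dot{\tilde{\mathbf H}}$, and then solves a least squares problem. On the correct support it returns

$$
\hat{\boldsymbol\theta}=\mathbf M(\mathbf e)\mathbf y,\qquad \mathbf M(\mathbf e)=\big(\tilde{\mathbf H}^T\mathbf P^\perp_{\dot{\tilde{\mathbf H}}}\tilde{\mathbf H}\big)^{-1}\tilde{\mathbf H}^T\mathbf P^\perp_{\dot{\tilde{\mathbf H}}}. \tag{9}
$$

The small-mismatch hypothesis of [3] is made precise as follows.

- $\mathcal B_1$. The curve $\mathbf h$ is $C^3$, and $[\tilde{\mathbf H}\ \ \dot{\tilde{\mathbf H}}]$ has rank $2L$ for all $\mathbf e\in[-r,r]^L$. Such an $r>0$ exists whenever $[\mathbf H\ \ \dot{\mathbf H}]$ has rank $2L$.
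- $\mathcal B_2$. The $e_\ell$ are i.i.d., centered and supported in $[-r,r]$. We write $m_k=\mathbb E|e_\ell|^k$ and $\sigma_e^2=m_2$.
- $\mathcal B_3$. The vectors $\mathbf e,\boldsymbol\theta,\mathbf n$ are independent, $\mathbb E[\boldsymbol\theta\boldsymbol\theta^T]=\sigma_a^2\mathbf I$, and $\mathbf n$ is centered with covariance $\sigma^2\mathbf I$.

The power per amplitude $\sigma_a^2$ plays the role of $\sigma_\theta^2$ in [3, Result 4.1].

### B. Bias and BMSE

Put

$$
\mathbf B=\mathbf M(\mathbf 0)\ddot{\mathbf H},\qquad F=\|\mathbf M(\mathbf 0)\|_F^2=\mathrm{Tr}\big[(\mathbf H^T\mathbf P^\perp_{\dot{\mathbf H}}\mathbf H)^{-1}\big],\qquad \bar F=\|\mathbf B\|_F^2 .
$$

These are the matrix and the two traces in [3, eqs. (30), (32), (33)].

*Result 4.1:* Under $\mathcal B_1$–$\mathcal B_3$, the estimator (9) satisfies

$$
\mathbb E[\hat{\boldsymbol\theta}-\boldsymbol\theta\mid\boldsymbol\theta]=\tfrac12\sigma_e^2\,\mathbf B\boldsymbol\theta+O(m_3\|\boldsymbol\theta\|), \tag{10}
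$$

$$
\mathrm{BMSE}=\sigma^2F+\tfrac14\sigma_a^2m_4\bar F+O(\sigma^2\sigma_e^2+\sigma_a^2m_5). \tag{11}
$$

The implied constants depend only on $\mathbf h$, the nodes $\tau_1,\dots,\tau_L$ and $r$.

**Proof** The argument is given in Section VI. $\square$

*Remark 4.2:* The factors $\frac12$ and $\frac14$ are absent from [3, Result 4.1], where a quadratic term is dropped in eq. (43). They are necessary. Take $L=1$, $\mathbf h(t)=(\cos t,\sin t)^T$ and $\sigma=0$. Then $\mathbf B=-1$ and $\hat\theta=\theta\cos e$, so the error is $-\frac12e^2\theta+O(e^4|\theta|)$.

*Remark 4.3:* Some restriction on the range of the errors is also necessary. For $L\ge2$, the vector $\mathbf M(\mathbf e)(\mathbf h(\tilde\tau_1)-\mathbf h(\tilde\tau_2))$ has norm $\sqrt2$ wherever (9) is defined. So $\|\mathbf M(\mathbf e)\|_F^2$ grows at least like $|\tilde\tau_1-\tilde\tau_2|^{-2}$ as two nodes merge. With untruncated Gaussian errors and $\sigma>0$, the BMSE is therefore infinite. The generalized Gaussian errors considered in [3] satisfy $\mathcal B_2$ once they are conditioned on $\max_\ell|e_\ell|\le r$.

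## V. CONCLUSIONS

In the Gaussian mismatch model, a scalar posterior variance gives a lower bound on the BMSE for every dictionary and every noise level. In the regime $\mathcal A_2$–$\mathcal A_3$, a Schur complement turns this bound into the floor $\frac{NL}{N-L}\sigma_\theta^2\sigma_e^2$ of [3]. For an unknown Gaussian dictionary and noiseless measurements, a ridge estimator that knows the support attains the floor asymptotically. For bounded structured errors, the BiCE formulas of [3] hold after the correction of two constants.

## VI. APPENDIX: PROOF OF RESULT 4.1

By $\mathcal B_1$, the map $\mathbf M$ is $C^2$ on a neighborhood of the compact cube $[-r,r]^L$. All remainders below are uniform on this cube. We expand each true atom around the node known to the receiver:

$$
\mathbf H=\tilde{\mathbf H}-\dot{\tilde{\mathbf H}}\,\mathrm{diag}(\mathbf e)+\tfrac12\ddot{\mathbf H}\,\mathrm{diag}(\mathbf e)^2+O(\|\mathbf e\|^3).
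$$

Here we have used $\mathbf h''(\tilde\tau_\ell)=\mathbf h''(\tau_\ell)+O(|e_\ell|)$. Definition (9) gives the exact identities $\mathbf M(\mathbf e)\tilde{\mathbf H}=\mathbf I$ and $\mathbf M(\mathbf e)\dot{\tilde{\mathbf H}}=\mathbf 0$. Since $\mathbf M(\mathbf e)=\mathbf M(\mathbf 0)+O(\|\mathbf e\|)$, we get

$$
\hat{\boldsymbol\theta}-\boldsymbol\theta=\mathbf D\boldsymbol\theta+\mathbf M(\mathbf e)\mathbf n,\qquad \mathbf D=\mathbf M(\mathbf e)\mathbf H-\mathbf I=\tfrac12\mathbf B\,\mathrm{diag}(\mathbf e)^2+O(\|\mathbf e\|^3).
$$

Averaging over $\mathbf e$ and $\mathbf n$ proves (10). By $\mathcal B_3$,

$$
\mathrm{BMSE}=\sigma_a^2\,\mathbb E\|\mathbf D\|_F^2+\sigma^2\,\mathbb E\|\mathbf M(\mathbf e)\|_F^2 .
$$

Let $\mathbf b_\ell$ be the columns of $\mathbf B$. Then $\|\mathbf D\|_F^2=\frac14\sum_\ell e_\ell^4\|\mathbf b_\ell\|^2+O(\|\mathbf e\|^5)$, which has mean $\frac14m_4\bar F+O(m_5)$. Finally, $\|\mathbf M(\mathbf e)\|_F^2$ equals $F$ plus a linear function of $\mathbf e$ plus $O(\|\mathbf e\|^2)$. Its mean is $F+O(\sigma_e^2)$ because $\mathbf e$ is centered. This proves (11). $\square$
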